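\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]

\def\Pr{{\sf P}}
\def\E{{\sf E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{\Large\bf A Short Proof of the Cubic Bound for Gaussian Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cousins and Vempala showed that the standard Gaussian measure of a convex set in $\R^n$ containing the unit ball can be estimated with $O^*(n^3)$ membership queries. We give a short proof of this theorem whose only external ingredient, beyond elementary probability and convexity, is the Pr\'ekopa--Leindler inequality. The algorithm runs the proximal sampler along one annealing trajectory and takes one sample at each temperature. For relative error $\eps$ and failure probability $p$ it makes $O(n^3\log^3(n/\eps)\log(1/p)/\eps^2)$ queries, a factor $\log n$ below the original bound.
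\end{abstract}

\section{Introduction}

Since the work of Dyer, Frieze and Kannan \cite{DFK}, high-dimensional volumes have been computed by writing them as products of ratios and estimating each ratio with a Markov chain. Lov\'asz and Vempala \cite{LV} brought the cost for convex bodies down to $O^*(n^4)$ queries.\footnote{In $O^*$ we omit logarithmic factors and the dependence on the error parameters.} Cousins and Vempala \cite{CV14} reached $O^*(n^3)$ for the following problem, and later for the volume of well-rounded bodies \cite{CV18}. Here $\gamma$ is the standard Gaussian measure and $B_n$ is the unit ball centered at the origin.

\begin{problem}[Gaussian Volume]
A convex set $K$ with $B_n\subseteq K\subseteq\R^n$ is given by a membership oracle. Find a number $V$ such that $(1-\eps)\gamma(K)\le V\le(1+\eps)\gamma(K)$.
\end{problem}

The proof in \cite{CV14} obtains an isoperimetric inequality by localization, deduces a conductance bound for the speedy walk, and transfers it to the ball walk. It then controls the dependence between samples by a recursive truncation of the estimator.

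The simplest later route that we know of, and the work closest to ours, is that of Kook and Vempala \cite{KV25}, who treat all well-rounded logconcave functions. It builds on the proximal sampler of Lee, Shen and Tian \cite{LST}, as implemented with a membership oracle by Kook, Vempala and Zhang \cite{KVZ} and, for restricted Gaussians, by Kook and Zhang \cite{KZ}. Kook and Vempala observed that, since this chain mixes from any starting point, the annealing samples are close in total variation to independent ones. This removes the truncation argument, but the mixing theorem behind it is substantial. It uses a log-Sobolev inequality, the decay of R\'enyi divergence along the heat flow and its time reversal \cite{CCSW,KVZ}, and a bound on the density after one step. A further argument upgrades it to a pointwise bound, which carries warm starts from phase to phase \cite{KZ}. This line of work has since led to subcubic sampling of near-isotropic logconcave densities from a cold start; see \cite{KV26}.

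We keep the sampler and the comparison with independent samples, and show that Gaussian volume needs none of the other machinery.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\eps,p\le 1/2$. There is a randomized algorithm that, given a membership oracle for any convex set $K\subseteq\R^n$ containing $B_n$, returns a number $V$ with $|V-\gamma(K)|\le\eps\gamma(K)$ with probability at least $1-p$. It always makes
\[
O\bigl(n^3\log^3(n/\eps)\log(1/p)/\eps^2\bigr)
\]
queries.
\end{theorem}

This implies the main theorem of \cite{CV14} (Theorem 1.1 there), whose bound has an additional factor $\log n$. The set $K$ may be unbounded. The ranges of the parameters are only normalizations: a larger $\eps$ or $p$ can be replaced by $1/2$, and for $n=1$ one can use $K\times\R$. Each query is accompanied by $O(n)$ real operations and scalar Gaussian draws.

\section{Overview of results and techniques}

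\subsection{Outline of sampling algorithm and analysis}

Let $\pi_a$ be the Gaussian $\N(0,I/a)$ conditioned on $K$. To sample it we use the chain in Figure~\ref{fig:step}, which is the sampler of \cite{KZ} after a change of variables.

\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{
{\bf Step}$(x,a,h)$: current point $x$, precision $a>0$, step size $0<h<1/a$. Put $c=1-ah$.
\begin{enumerate}
\item Draw $u\sim\N(cx,chI)$.
\item Draw points from $\N(u,hI)$ until one lies in $K$, and return it.
\end{enumerate}}}
\caption{Proximal sampler}\label{fig:step}
\end{figure}

The main simplification is in the proof of mixing. The derivative in $u$ of an expectation over line~2 is a covariance. One application of Cauchy--Schwarz to this covariance shows both that line~2 turns bounded functions into Lipschitz functions and that it never increases a Lipschitz constant. Line~1 shrinks Lipschitz constants by the factor $c$. Hence the chain forgets its starting point at rate $c^k$, directly in total variation. This is a dual form of the argument of \cite{LST}, which combines Wasserstein contraction with a final smoothing step. The covariance formula is the usual one for exponential families.

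The number of queries in line~2 is controlled by the dilates of $K$ and a separating halfspace, as in \cite{KVZ,KZ}. In the variables above, this comes down to one geometric series.

\subsection{Outline of volume algorithm and analysis}

As in \cite{CV14}, we lower $a$ to $1$ from a value at which almost all of the Gaussian lies in $K$. We do it so slowly that one sample at each value of $a$ is enough; the estimator is then annealed importance sampling \cite{Jar,Neal}. All phases are of the same kind, nothing is averaged, and $K$ is never truncated. Following the idea of \cite{KV25}, we compare the run with one whose samples are exact and independent. We bound the number of queries in that ideal run too, so closeness in total variation is all we need.

\subsection{Preliminaries}

We write $d_{tv}(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$, and $\Lip(f)$ for the Lipschitz constant of $f$. The letter $G$ denotes a standard Gaussian vector in $\R^n$. The one result we quote is the midpoint case of the Pr\'ekopa--Leindler inequality.

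\begin{theorem}[\cite{Pre,Lei}]\label{thm:PL}
If $f_0,f_1,f:\R^n\to[0,\infty)$ are integrable and $f_0(x)f_1(y)\le f(\frac{x+y}2)^2$ for all $x,y$, then $\int f_0\int f_1\le(\int f)^2$.
\end{theorem}

For $a>0$ let
\[
Z(a)=\int_K e^{-a\|x\|^2/2}\,dx,\qquad q(a)=\gamma(\sqrt a\,K)=\Bigl(\frac a{2\pi}\Bigr)^{n/2}Z(a).
\]
We want to estimate $q(1)$. Clearly $Z$ is nonincreasing, and $q$ is nondecreasing because $K$ is convex and contains $0$. Therefore
\begin{equation}\label{eq:scale}
q(b)\le (b/a)^{n/2}q(a)\quad\text{and}\quad Z(a)\le(b/a)^{n/2}Z(b)\qquad\text{for } a\le b.
\end{equation}
Also $0\le 2(\ln q)'(a)=n/a-\E_{\pi_a}\|X\|^2$, so
\begin{equation}\label{eq:moment}
\E_{\pi_a}\|X\|\le\sqrt{n/a}.
\end{equation}

\section{Algorithm}

Figure~\ref{fig:volume} gives an algorithm that we will show succeeds with probability at least $3/4$. The constants have not been optimized.

\begin{figure}[ht]
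\fbox{\parbox{0.97\textwidth}{
{\bf Volume}$(K,\eps)$: membership oracle for $K$, relative error $\eps$.

\medskip
{\bf Initialize:} Put $L=100\ln(n/\eps)$, \ $\Lambda=\ln(nL)$, \ $h=1/(n^2L)$, \ $m=\lceil 200n\Lambda^2/\eps^2\rceil$,
\[
a_j=(nL)^{1-j/m},\qquad k_j=\Bigl\lceil\frac{L}{a_jh}\Bigr\rceil,\qquad N=k_1+\dots+k_m.
\]
Draw $X_0\sim\N(0,I/a_0)$.

\medskip
{\bf Anneal:} For $j=1,\dots,m$:
\begin{itemize}
\item Set $W_j=\exp\bigl((a_{j-1}-a_j)\|X_{j-1}\|^2/2\bigr)$.
\item Starting from $X_{j-1}$, apply {\bf Step}$(\cdot,a_j,h)$ $k_j$ times to obtain $X_j$.
\end{itemize}
Return $V=a_0^{-n/2}W_1\cdots W_m$. If the run is about to exceed $120N$ queries, stop and return $0$.
}}
\caption{Gaussian volume from one trajectory}\label{fig:volume}
\end{figure}

We record the sizes of the parameters. Define $\delta$ by $1+\delta=a_{j-1}/a_j=e^{\Lambda/m}$. Then $\Lambda/m\le\delta\le2\Lambda/m$, and so
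\begin{equation}\label{eq:delta}
n\delta\le1,\qquad nm\delta^2\le\eps^2/50 .
\end{equation}
The numbers $1/a_j$ form a geometric progression ending at $1$, with sum at most $2/\delta$. Hence
\begin{equation}\label{eq:N}
N\le\frac{2L}{h}\cdot\frac2\delta\le\frac{4n^2L^2m}{\Lambda}=O\Bigl(\frac{n^3L^2\Lambda}{\eps^2}\Bigr).
\end{equation}
Finally, $L\ge138$ gives $L\le e^{L/25}$, and $n/\eps=e^{L/100}$. It follows in turn that
\begin{equation}\label{eq:crude}
nL/\eps\le e^{L/20},\qquad 4\le\Lambda\le L/20,\qquad m\le(nL/\eps)^2\le e^{L/10},\qquad N\le n^2L^2m\le e^{L/5}.
\end{equation}

\section{Concentration}

In place of an isoperimetric inequality we use a variance bound for Lipschitz functions. It is a special case of an inequality of Brascamp and Lieb \cite{BL}; the proof below follows Maurey \cite{Mau}. Let $\nu_u$ be $\N(u,hI)$ conditioned on $K$, which is the law of the point returned by line~2 of {\bf Step}.

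\begin{lemma}\label{lem:var}
If $f:K\to\R$ is Lipschitz, then $\Var_{\nu_u}f\le h\Lip(f)^2$ for every $u\in\R^n$.
\end{lemma}

\begin{proof}
We may assume that $\Lip(f)=1$. Let $g(x)=e^{-\|x-u\|^2/(2h)}\one_K(x)$ and $s>0$. For $x,y\in K$, the parallelogram law and the AM--GM inequality give
\[
g(x)g(y)=g\Bigl(\frac{x+y}2\Bigr)^2e^{-\|x-y\|^2/(4h)},\qquad
s\bigl(f(x)-f(y)\bigr)\le s^2h+\frac{\|x-y\|^2}{4h}.
\]
So Theorem~\ref{thm:PL} applies to $e^{sf}g$, $e^{-sf}g$ and $e^{s^2h/2}g$. For independent $X,Y\sim\nu_u$, it yields
\[
e^{s^2h}\ge\E\, e^{s(f(X)-f(Y))}=\E\cosh\bigl(s(f(X)-f(Y))\bigr)\ge1+s^2\Var_{\nu_u}f .
\]
Subtract $1$, divide by $s^2$ and let $s\to0$.
\end{proof}

\section{Sampling}

Fix $a$ with $0<ah<1$, put $c=1-ah$, and let $P_a$ be the transition kernel of {\bf Step}. Consider the Gaussian pair
\begin{equation}\label{eq:pair}
U\sim\N(0,(c/a)I),\qquad X=U+\sqrt h\,G,
\end{equation}
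with $G$ independent of $U$. Then $X\sim\N(0,I/a)$, and the law of $U$ given $X=x$ is $\N(cx,chI)$. Now condition the pair on $X\in K$. The law of $X$ becomes $\pi_a$, the law of $U$ given $X$ does not change, and the law of $X$ given $U=u$ becomes $\nu_u$. The two lines of {\bf Step} draw from these two conditional laws, so $\pi_a$ is stationary for $P_a$.

\subsection{Mixing from any start}

\begin{lemma}\label{lem:mix}
For every $x\in\R^n$ and $k\ge1$,
\[
d_{tv}\bigl(P_a^k(x,\cdot),\pi_a\bigr)\le(1-ah)^k\,\frac{\|x\|+\sqrt{n/a}}{2\sqrt h}.
\]
\end{lemma}

\begin{proof}
For a bounded measurable $f$ on $K$, let $\hat f(u)=\int f\,d\nu_u$. The density of $\nu_u$ at $y\in K$ is proportional to $e^{\langle u,y\rangle/h-\|y\|^2/(2h)}$, so we may differentiate under the integral. For a unit vector $v$ and $Y\sim\nu_u$, we get
\[
\langle v,\nabla\hat f(u)\rangle=\frac1h\Cov\bigl(f(Y),\langle v,Y\rangle\bigr)\le\sqrt{\frac{\Var_{\nu_u}f}{h}},
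\]
by Cauchy--Schwarz and Lemma~\ref{lem:var} for the function $\langle v,\cdot\rangle$. Since $P_af(x)=\E\hat f(cx+\sqrt{ch}\,G)$,
\[
\Lip(P_af)\le c\Lip(\hat f)\le c\,\sup_u\sqrt{\frac{\Var_{\nu_u}f}{h}} .
\]
If $f$ is an indicator, its variance is at most $1/4$, and the right side is at most $c/(2\sqrt h)$. If $f$ is Lipschitz, the right side is at most $c\Lip(f)$ by Lemma~\ref{lem:var}. Thus $F=P_a^k\one_S$ satisfies $\Lip(F)\le c^k/(2\sqrt h)$ for every measurable $S$. By stationarity,
\[
|P_a^k(x,S)-\pi_a(S)|=\Bigl|\int\bigl(F(x)-F(y)\bigr)\,d\pi_a(y)\Bigr|\le\frac{c^k}{2\sqrt h}\int\|x-y\|\,d\pi_a(y),
\]
and \eqref{eq:moment} finishes the proof.
\end{proof}

\subsection{Warm start}

\begin{lemma}\label{lem:warm}
For $1\le j\le m$ and $k\ge0$, we have $\pi_{a_{j-1}}P_{a_j}^k\le2\pi_{a_j}$ as measures.
\end{lemma}

\begin{proof}
By \eqref{eq:scale} and \eqref{eq:delta}, the density of $\pi_{a_{j-1}}$ with respect to $\pi_{a_j}$ is at most $Z(a_j)/Z(a_{j-1})\le(1+\delta)^{n/2}\le2$. Applying $P_{a_j}$ preserves this bound, because $\pi_{a_j}$ is stationary.
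\end{proof}

\subsection{Complexity of a step}

\begin{lemma}\label{lem:cost}
Let $L$ and $h$ be as in Figure~\ref{fig:volume}, and let $0<a\le nL$. If $T$ is the number of queries made by one step from a point with law $\pi_a$, then for every $\tau>0$,
\[
\E\min\{T,\tau\}\le6+16\,\tau e^{-L/2}.
\]
\end{lemma}

\begin{proof}
Let $\ell(u)=\Pr(u+\sqrt h\,G\in K)$, and let $U$ be the unconditioned Gaussian in \eqref{eq:pair}. The point $u$ drawn in line~1 has density $\ell/q(a)$ with respect to the law of $U$. Given $u$, the variable $T$ is geometric with mean $1/\ell(u)$. Hence
\begin{equation}\label{eq:cost}
\E\min\{T,\tau\}\le\frac{\E\min\{1,\tau\ell(U)\}}{q(a)}.
\end{equation}
The sets $K_i=(1+i/n)K$, $i\ge1$, increase to $\R^n$. We have $c^{n/2}\ge1-nah/2\ge1/2$, so \eqref{eq:scale} gives
\[
\Pr(U\in K_i)=q\bigl((1+i/n)^2a/c\bigr)\le(1+i/n)^nc^{-n/2}q(a)\le2e^i q(a).
\]
By convexity, $K_i\supseteq K+(i/n)B_n$. So if $u\notin K_i$, then $K$ lies in a halfspace at distance at least $i/n$ from $u$, and the one-dimensional Gaussian tail bound gives $\ell(u)\le e^{-(i/n)^2/(2h)}\le e^{-iL/2}$. In \eqref{eq:cost}, bound the minimum by $1$ on $K_1$ and by $\tau\ell$ on each $K_{i+1}\setminus K_i$. This gives
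\[
\E\min\{T,\tau\}\le2e+\tau\sum_{i\ge1}2e^{i+1}e^{-iL/2}\le6+16\,\tau e^{-L/2}.\qedhere
\]
\end{proof}

\section{Analysis of volume algorithm}

\subsection{Starting distribution}

If every coordinate of $G$ is at most $\sqrt L$ in absolute value, then $G/\sqrt{a_0}\in B_n\subseteq K$. By a union bound and \eqref{eq:crude},
\begin{equation}\label{eq:start}
d_{tv}\bigl(\N(0,I/a_0),\pi_{a_0}\bigr)=1-q(a_0)\le2ne^{-L/2}\le e^{-2L/5}.
\end{equation}

\subsection{Variance of ratio}

The next lemma is the logconcavity argument of Lov\'asz and Vempala \cite{LV}, which \cite{CV14} also uses. We include a direct proof.

\begin{lemma}\label{lem:ratio}
Let $a>0$, $0<\delta<1$, $X\sim\pi_{(1+\delta)a}$ and $W=e^{\delta a\|X\|^2/2}$. Then
\[
\E W=\frac{Z(a)}{Z((1+\delta)a)}\qquad\text{and}\qquad\frac{\E W^2}{(\E W)^2}\le(1-\delta^2)^{-n}.
\]
\end{lemma}

\begin{proof}
Put $s=(1-\delta)a$ and $t=(1+\delta)a$. By definition, $\E W=Z(a)/Z(t)$ and $\E W^2=Z(s)/Z(t)$. The function $g_r(x)=e^{-\|x\|^2/(2r)}\one_{rK}(x)$ has integral $r^nZ(r)$. If $x\in sK$ and $y\in tK$, then $(x+y)/2\in aK$ by convexity, and
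\[
\frac{\|x+y\|^2}{s+t}\le\frac{\|x\|^2}s+\frac{\|y\|^2}t
\]
by Cauchy--Schwarz. Thus $g_s(x)g_t(y)\le g_a(\frac{x+y}2)^2$, and Theorem~\ref{thm:PL} gives $(st)^nZ(s)Z(t)\le a^{2n}Z(a)^2$. This is the stated bound.
\end{proof}

\subsection{Accuracy of computation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall the maximal coupling of two densities $\mu$ and $\pi$. Given $y\sim\mu$, keep it with probability $\min\{1,\pi(y)/\mu(y)\}$, and otherwise replace it by a draw from the density proportional to $(\pi-\mu)_+$. The result has law $\pi$, and a replacement happens with probability $d_{tv}(\mu,\pi)$.

For the analysis, define an \emph{ideal run} with no limit on the number of queries. It corrects the initial point in this way to a point $\bar X_0\sim\pi_{a_0}$. Its phase $j$ starts from $\bar X_{j-1}$ and makes $k_j$ steps. It then corrects the endpoint to a point $\bar X_j$, using $\mu=P_{a_j}^{k_j}(\bar X_{j-1},\cdot)$ and $\pi=\pi_{a_j}$. Conditionally on $\bar X_0,\dots,\bar X_{j-1}$, the point $\bar X_j$ has law $\pi_{a_j}$, so these points are independent. Let $\bar V$ be the estimate computed from them.

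Run the algorithm on the same random draws. If the ideal run makes no replacement and at most $\tau=120N$ queries, then the two runs coincide and $V=\bar V$. So it suffices to bound three probabilities, all for the ideal run.

\medskip\noindent
\emph{Replacements.} We have $(1-a_jh)^{k_j}\le e^{-L}$ and $a_j\ge1$. By Lemma~\ref{lem:mix}, \eqref{eq:moment} and \eqref{eq:crude}, a replacement after phase $j$ has probability at most $e^{-L}\sqrt{n/h}\le e^{-L}(nL)^2\le e^{-2L/5}$. By \eqref{eq:start}, the last bound also holds for the initial point. So the probability of any replacement is at most
\[
(m+1)e^{-2L/5}\le2e^{-3L/10}.
\]

\noindent
\emph{Queries.} Let $T_1,\dots,T_N$ count the queries in the $N$ steps. By Lemma~\ref{lem:warm}, every step of phase $j$ starts from a law that is at most $2\pi_{a_j}$. Markov's inequality, Lemma~\ref{lem:cost} and \eqref{eq:crude} give
\[
\Pr\Bigl(\sum_iT_i>\tau\Bigr)\le\frac1\tau\sum_i\E\min\{T_i,\tau\}\le\frac{12N}\tau+32Ne^{-L/2}\le\frac1{10}+32e^{-3L/10}.
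\]

\noindent
\emph{Error.} By independence, Lemma~\ref{lem:ratio} and \eqref{eq:delta},
\[
\E\bar V=a_0^{-n/2}\frac{Z(1)}{Z(a_0)}=\frac{\gamma(K)}{q(a_0)},\qquad
\frac{\E\bar V^2}{(\E\bar V)^2}\le(1-\delta^2)^{-nm}\le\frac1{1-nm\delta^2}\le1+\frac{\eps^2}{40}.
\]
By Chebyshev's inequality, $|\bar V-\E\bar V|\le(\eps/2)\E\bar V$ except with probability $1/10$. Since $1\le1/q(a_0)\le1+\eps/4$ by \eqref{eq:start}, this inequality implies $|\bar V-\gamma(K)|\le\eps\gamma(K)$.

\medskip
In total, the algorithm fails with probability at most $1/5+34e^{-3L/10}<1/4$. It makes at most $120N=O(n^3L^3/\eps^2)$ queries, by \eqref{eq:N} and $\Lambda\le L$. The median of $O(\log(1/p))$ independent runs fails with probability at most $p$.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item The bound \eqref{eq:N} is slightly stronger than the one stated in Theorem~\ref{thm:main}. When $\eps\ge2^{-n}$ we have $\Lambda=O(\log n)$, and the number of queries is $O(n^3\log n\,\log^2(n/\eps)\log(1/p)/\eps^2)$.
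\item The paper \cite{CV14} also contains a sampling theorem and a mixing bound for the ball walk (Theorems 1.2 and 1.3 there). Our proof uses neither, and we have not reproved them.
\item The factor $c<1$ in Lemma~\ref{lem:mix} comes from the Gaussian weight and tends to $1$ as $a\to0$. So this argument does not replace the isoperimetric analysis of uniform sampling from a convex body.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

\bibitem{CCSW} Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. COLT 2022. arXiv:2202.06386.

\bibitem{CV14} B. Cousins and S. Vempala. A cubic algorithm for computing Gaussian volume. SODA 2014. arXiv:1306.5829.

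\bibitem{CV18} B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. \emph{SIAM J. Comput.} 47 (2018). arXiv:1409.6011.

\bibitem{DFK} M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38 (1991).

\bibitem{Jar} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78 (1997).

\bibitem{KV25} Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. STOC 2025. arXiv:2411.13462.

\bibitem{KV26} Y. Kook and S. Vempala. Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start. arXiv:2609.15884, 2026.

\bibitem{KVZ} Y. Kook, S. Vempala and M.~S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. NeurIPS 2024. arXiv:2405.01425.

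\bibitem{KZ} Y. Kook and M.~S. Zhang. R\'enyi-infinity constrained sampling with $d^3$ membership queries. SODA 2025. arXiv:2407.12967.

\bibitem{LST} Y.~T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021. arXiv:2010.03106.

\bibitem{Lei} L. Leindler. On a certain converse of H\"older's inequality II. \emph{Acta Sci. Math. (Szeged)} 33 (1972).

\bibitem{LV} L. Lov\'asz and S. Vempala. Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. \emph{J. Comput. System Sci.} 72 (2006).

\bibitem{Mau} B. Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1 (1991).

\bibitem{Neal} R.~M. Neal. Annealed importance sampling. \emph{Stat. Comput.} 11 (2001).

\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34 (1973).

\end{thebibliography}

\end{document}
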